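# Gradient Noise Under a Leave-One-Out Lens: Sharp Generalization Bounds for the SDE Model of SGD via Leverage and Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

SGD is often modelled by a discretized stochastic differential equation (SDE), in which the mini-batch noise is replaced by Gaussian noise of the same covariance. Wang and Mao (2024) gave a trajectory-based generalization bound for this model when the covariance is positive definite. We remove that condition and determine the worst-case generalization error of the model. For a bounded loss, $n$ examples and batch size $b\le n/2$, the expected error is $\mathcal O\big((\bar D+\sqrt{b\bar D})/n\big)$, where $\bar D$ is the expected sum of the ranks of the noise covariances along the trajectory. This follows from a finer bound in terms of gradient leverage scores. We also give a high-probability bound computable from a single run, and matching worst-case lower bounds for every dimension, horizon and learning rate. Finally, we prove the in-expectation rank bound, up to a logarithmic factor, for SGD itself with fixed-point gradients.

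## 1 Introduction

Models trained with SGD often generalize better than their capacity suggests, which has motivated bounds that depend on the training algorithm. Information-theoretic bounds (Xu and Raginsky, 2017; Negrea et al., 2019) are of this kind, and they are easiest to evaluate when each update contains Gaussian noise. Since SGD injects none, one line of work perturbs its iterates virtually and pays a residual term for the perturbation (Neu et al., 2021; Wang and Mao, 2022).

Wang and Mao (2024) instead analyze the SDE model of SGD (Li et al., 2017; Wu et al., 2020). Their main trajectory-based result, Theorem 3.2 in their paper, compares the population and empirical gradient noise covariances (GNCs). It has three limitations. First, it requires a positive-definite GNC, which fails with positive probability whenever the data distribution has an atom, and always when the dimension is at least $n$. They name an intrinsic-dimension version as a direction for future work. Second, it involves the unknown population GNC. Third, its proof treats the sample as independent of the current iterate.

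The difficulty is that the noise is built from the sample, so it can itself reveal training examples. We show that it reveals, in effect, at most about $r$ of them in a step of rank $r$. Our contributions are as follows.

- We bound the error by the leverage scores of the per-example gradients (cf. Theorem 3.1), without any of the three limitations. For bounded losses and $b\le n/2$, under the independence used by Wang and Mao, our bound implies theirs up to an absolute constant, and it can be arbitrarily smaller (cf. Lemma 3.2). It also yields the rank bound (cf. Corollary 3.1).
- We prove the rank bound with high probability (cf. Theorem 3.2) and show that it is optimal (cf. Theorem 3.3). After $T$ steps in dimension $d$, the worst-case expected error is $\Theta\big(\min\{1,(Td+\sqrt{bTd})/n\}\big)$. To our knowledge, this is the first sharp rate for the model.
- We bound the error of SGD itself by the entropy of its mini-batch gradients given the sample (cf. Theorem 4.1). For fixed-point gradients this gives a rank bound with no residual term (cf. Corollary 4.1).

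## 2 Preliminary

**Notation.** We write $\mathrm{TV}(Q,P)=\sup_E|Q(E)-P(E)|$, $\mathrm{D_{KL}}$ for the KL divergence, $H$ for entropy, and $x_+=\max\{x,0\}$. Logarithms are natural. For $A\succeq0$, $A^+$ is the pseudoinverse and $A^{+/2}$ is its square root.

**Expected Generalization Error.** The sample is $S=(Z_1,\dots,Z_n)\sim\mu^n$, with $n\ge2$. For $w\in\mathbb R^d$, let $L_\mu(w)=\mathbb E\,\ell(w,Z)$ and $L_S(w)=\frac1n\sum_i\ell(w,Z_i)$. An algorithm with output $W_T$ has error $\mathcal E_\mu(\mathcal A)=\mathbb E[L_\mu(W_T)-L_S(W_T)]$.

**SGD and SDE.** Fix $1\le b<n$ and $\eta>0$, and put $\kappa=b/(n-b)$. The initialization $W_0$ is independent of $S$. With $g=\nabla\ell$ and $g_{t,i}=g(W_{t-1},Z_i)$, the full-batch gradient and the mini-batch GNC are
$$G_t=\frac1n\sum_ig_{t,i},\qquad C_t=\frac{n-b}{b(n-1)}\cdot\frac1n\sum_i(g_{t,i}-G_t)(g_{t,i}-G_t)^{\top}.$$
SGD draws a fresh uniform $b$-subset $B_t\subset[n]$ and sets
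$$W_t=W_{t-1}-\eta\widetilde G_t,\qquad \widetilde G_t=\frac1b\sum_{i\in B_t}g_{t,i}.\tag{1}$$
The discrete SDE sets, conditionally on $S$ and the past,
$$W_t=W_{t-1}-\eta Y_t,\qquad Y_t\sim\mathcal N(G_t,V_t),\qquad V_t=C_t+\sigma^2\mathrm I_d.\tag{2}$$
The model of Wang and Mao is $\sigma=0$; our upper bounds allow any $\sigma\ge0$. They also hold for any measurable $g$, so one may train with the cross-entropy and evaluate with the 0–1 loss.

**Two Information-Theoretic Bounds.** Let $\Sigma_t^\mu$ be the covariance of $g(w,Z)$ under $\mu$, evaluated at $w=W_{t-1}$. Suppose that $\sigma=0$, that $\ell(w,Z)$ is $R$-subgaussian for every $w$, and that $C_t$ and $\Sigma_t^\mu$ are positive definite. Theorem 3.2 of Wang and Mao (2024), in the log-determinant form that its proof produces, reads
$$\mathcal E_\mu(\mathcal A)\le\sqrt{\frac{R^2}{n}\sum_{t=1}^T\mathbb E\log\frac{\det(\Sigma^\mu_t/b)}{\det C_t}}.\tag{3}$$
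That proof computes the conditional moments of $G_t$ and $C_t$ as if, given $W_{t-1}$, the gradients were i.i.d. with their population law. We call this the *independence premise*. It holds at $t=1$, but not in general, because $W_{t-1}$ depends on $S$. Our proofs use neither the premise nor Eq. (3).

Our starting point is the leave-one-out (LOO) argument of Negrea et al. (2019) and Feldman and Steinke (2018).

**Lemma 2.1.** *Let $Q_S$ be the law of $W_{0:T}$ given $S$, and let $P_S^i$ be any trajectory law that does not depend on $Z_i$. If $\ell\in[0,M]$, then*
$$|\mathcal E_\mu(\mathcal A)|\le\frac{2M}n\sum_i\mathbb E\,\mathrm{TV}(Q_S,P^i_S).$$
*If $\ell(w,Z)$ is $R$-subgaussian for every $w$, then $|\mathcal E_\mu(\mathcal A)|\le\frac1n\sum_i\sqrt{2R^2\,\mathbb E\,\mathrm{D_{KL}}(Q_S\|P^i_S)}$.*

## 3 Generalization Bounds Via Leverage and Rank

Throughout this section, the algorithm is Eq. (2). Define the leverage of example $i$, the effective rank and the cumulative rank by
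$$h_{t,i}=\frac{(g_{t,i}-G_t)^\top V_t^+(g_{t,i}-G_t)}{\kappa(n-1)^2},\qquad r_t=\operatorname{tr}(C_tV_t^+),\qquad D=\sum_{t=1}^Tr_t,$$
and let $\bar D=\mathbb ED$. For $\sigma=0$, we have $r_t=\operatorname{rank}C_t$. For $\sigma>0$, we have $r_t=\sum_j\lambda_j/(\lambda_j+\sigma^2)$, where the $\lambda_j$ are the eigenvalues of $C_t$.

Deleting one example changes the drift and the covariance along the same direction. The LOO comparison is therefore one-dimensional.

**Lemma 3.1.** *We have $0\le h_{t,i}\le1$ and $\sum_ih_{t,i}=\frac n{n-1}r_t$. Moreover, there is a transition that does not use $Z_i$ and has the following property. In suitable affine coordinates, it and the true transition are product measures that agree in all factors but at most one. In that factor they are $\mathcal N(\sqrt{\kappa h_{t,i}},\,1-h_{t,i})$ and $\mathcal N(0,1)$, respectively.*

The KL divergence between these factors is infinite at $h_{t,i}=1$. We avoid this by stopping the comparison separately for each example, before its accumulated leverage becomes large.

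**Theorem 3.1.** *If $\ell\in[0,M]$, then*
$$|\mathcal E_\mu(\mathcal A)|\le\frac{7M}{n}\sum_{i=1}^n\mathbb E\min\Bigg\{1,\sqrt{\sum_{t=1}^T\big(h_{t,i}^2+\kappa h_{t,i}\big)}\Bigg\}.\tag{4}$$
*If instead $\ell(w,Z)$ is $R$-subgaussian for every $w$, then*
$$|\mathcal E_\mu(\mathcal A)|\le\frac Rn\sum_{i=1}^n\sqrt{\sum_{t=1}^T\mathbb E\,\frac{h_{t,i}^2+\kappa h_{t,i}}{1-h_{t,i}}}.$$

The next lemma compares the summands of Eq. (4) and Eq. (3).

**Lemma 3.2.** *Let $\sigma=0$ and $b\le n/2$. Compute $h_i$ and $C$ from $n$ i.i.d. gradients with finite covariance $\Sigma^\mu$, and assume $C\succ0$ almost surely. Then*
$$\mathbb E\sum_i(h_i^2+\kappa h_i)\le400\,\mathbb E\log\frac{\det(\Sigma^\mu/b)}{\det C}.$$

**Remark 3.1.** Under the independence premise, Lemma 3.2 and Jensen's inequality turn Eq. (4) into Eq. (3) with $R=M/2$, up to an absolute constant. There is no converse. The left side in Lemma 3.2 never exceeds $4d$. The right side tends to infinity as $\epsilon\to0$ if each gradient is multiplied by $1/\epsilon$ with probability $\epsilon$.

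The square root in Eq. (4) is at most $\sum_th_{t,i}+\sqrt{\kappa\sum_th_{t,i}}$. By Lemma 3.1 and Jensen's inequality, its expected average over $i$ is at most $\frac{\bar D}{n-1}+\sqrt{\frac{\kappa\bar D}{n-1}}$. This gives an intrinsic-dimension bound.

**Corollary 3.1.** *If $\ell\in[0,M]$, then*
$$|\mathcal E_\mu(\mathcal A)|\le7M\,\frac{\bar D+\sqrt{b\bar D}}{n-b}.$$

The range of $C_t$ may depend on the data and change at every step, and its nonzero eigenvalues may be arbitrarily small. Evenly spread leverage gives more. If $h_{t,i}\le\gamma d/n$ and $b\le n/2$, then Eq. (4) is $\mathcal O\big(M\sqrt{T(\gamma d^2+bd)}/n\big)$.

The next bound uses only the ranks observed in one run.

**Theorem 3.2.** *Let $\ell\in[0,M]$, $m=\lfloor n/2\rfloor$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over the sample and the trajectory,*
$$|L_\mu(W_T)-L_S(W_T)|\le M\left(\frac{8D}{m}+6\sqrt{\frac{\kappa D+\log(15/\delta)}{m}}\right).$$

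For $b\le n/2$ and $M=1$, this is of order $(D+\sqrt{bD})/n+\sqrt{\log(15/\delta)/n}$. In particular, the confidence term does not multiply $D$. Both terms involving $D$ are necessary.

**Theorem 3.3.** *Let $\sigma=0$ and $W_0=0$. For all $n\ge2$, $1\le b\le n/2$, $T,d\ge1$ and $\eta>0$, there are a distribution $\mu$ and a loss $\ell\in[0,1]$, infinitely differentiable in $w\in\mathbb R^d$, such that Eq. (2) with $g=\nabla\ell$ satisfies*
$$\mathcal E_\mu(\mathcal A)\ge\frac{\varepsilon}{200},\qquad\text{where}\quad\varepsilon=\min\Big\{1,\frac{Td+\sqrt{bTd}}n\Big\}.$$
*If $d<n$, one can also arrange that all $C_t$ and $\Sigma_t^\mu$ are almost surely positive definite.*

*Moreover, there are absolute constants $c,\delta_0>0$ such that, for each $\delta\le\delta_0$, some distribution and smooth loss in $[0,1]$ give*
$$|L_\mu(W_T)-L_S(W_T)|\ge c\min\big\{1,\varepsilon+\sqrt{\log(1/\delta)/n}\big\}$$
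*with probability at least $\delta$.*

Since $D\le Td$, the worst-case expected error lies between $\varepsilon/200$ and $14\varepsilon$.

**Remark 3.2.** Wang and Mao point out that their trajectory-based bounds grow with $T$ and do not contain the learning rate. Theorem 3.3 shows that both features are unavoidable in the worst case without quantitative regularity assumptions.

## 4 Generalization Bounds Via Gradient Entropy

SGD touches a given example with probability at most $Tb/n$, so its error is at most $Tb/n$ for $\ell\in[0,1]$. With $Td=n$, Theorem 3.3 thus gives a problem on which the SDE has error at least $1/200$, while SGD has error at most $b/d$. The two errors need not agree, so we analyze SGD directly.

**Theorem 4.1.** *Let $\ell\in[0,M]$ and $b\le n/2$. Consider Eq. (1), where $\widetilde G_t$ may more generally be any function of $W_{t-1}$ and the examples in the batch. Let $\mathsf H=\sum_tH(\widetilde G_t\mid S,W_{t-1})$. Then*
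$$|\mathcal E_\mu(\mathcal A)|\le M\,\frac{16\,\mathsf H+2\sqrt{b\,\mathsf H}}{n-b}.$$

Suppose that $g$ is stored in $q$-bit fixed point, meaning that each coordinate lies in a fixed arithmetic progression of length $2^q$. Then each coordinate of the mini-batch mean takes at most $b2^q$ values. Given $S$ and $W_{t-1}$, this mean lies in an affine space of dimension $\operatorname{rank}C_t$, so that many coordinates determine it. We obtain the following.

**Corollary 4.1.** *For SGD with $q$-bit fixed-point gradients, Theorem 4.1 holds with*
$$\mathsf H\le\log(b2^q)\sum_{t=1}^T\mathbb E\operatorname{rank}C_t.$$

Table 1 summarizes the bounds.

**Table 1.** Orders of the bounds for $\ell\in[0,1]$ and $b\le n/2$.

| Result | Bound | Remarks |
|---|---|---|
| Eq. (3), Wang and Mao | $\sqrt{\frac1n\sum_t\mathbb E\log\frac{\det(\Sigma_t^\mu/b)}{\det C_t}}$ | $C_t\succ0$; independence premise |
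| Theorem 3.1 | $\frac1n\sum_i\mathbb E\sqrt{\sum_t(h_{t,i}^2+\kappa h_{t,i})}$ | Any GNC |
| Corollary 3.1 | $(\bar D+\sqrt{b\bar D})/n$ | Optimal in the worst case |
| Theorem 3.2 | $(D+\sqrt{bD})/n+\sqrt{\log(15/\delta)/n}$ | One run; optimal in the worst case |
| Theorem 4.1 | $(\mathsf H+\sqrt{b\mathsf H})/n$ | SGD itself |

## 5 Other Related Literature

Feldman and Steinke (2018) study the closest scalar analogue of Eq. (2). They calibrate Gaussian noise to the empirical variance of a bounded query, impose a floor on that variance, and average a LOO divergence over the examples. We borrow this averaging, but need neither bounded gradients nor a floor. LOO priors with anisotropic noise appear in B. Wang et al. (2021) and in Theorem C.1 of Wang and Mao (2024), which requires invertible covariances and an invariance assumption. Mahalanobis norms of gradients, close relatives of $h_{t,i}$, are used to measure membership leakage by Leemann et al. (2023) and Abdelghafar et al. (2025).

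Blanc (2023) shows that $T$ queries on $b$-subsamples, each with $k$ possible answers, reveal at most $4Tb(k-1)/n$ nats about $S$. The resulting error is $\mathcal O(\sqrt{Tbk}/n)$. Theorem 4.1 replaces $k$ by $\log k$, at the cost of an additive $T\log k/n$. This matters here because $k$ can be exponential in the rank; for small $k$ and large $T$, Blanc's bound is better. The device of leaving out half the sample, used for Theorem 3.2, is also from that paper. The term $D/n$ parallels bounds for stable compression schemes of size $D$ (Bousquet et al., 2020), although Eq. (2) is not such a scheme.

For Langevin dynamics, $1/n$ rates are known (Mou et al., 2018; Banerjee et al., 2022), as are time-independent bounds under dissipativity (Futami and Fujisawa, 2023). These rely on injected noise. Later refinements of virtual perturbation (Dong et al., 2023; Peng et al., 2025; Partohaghighi, 2026) retain a term measuring the sensitivity of the loss to the perturbation.

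## 6 Limitations and Future Works

For $\sigma=0$, the rank bound is vacuous when the $n$ gradients are affinely independent, as is typical for overparametrized networks. Theorem 3.3 shows that further assumptions are then needed. Its losses do not have uniformly bounded derivatives, so better rates may hold under quantitative smoothness. Our sharpness and comparison results cover bounded losses and $b\le n/2$, and Theorem 4.1 holds only in expectation. We do not address the terminal-state bounds of Wang and Mao.

# Supplementary Material

## A Some Useful Facts

We use three standard facts.

- **Donsker–Varadhan (DV).** $\mathbb E_QX\le\mathrm{D_{KL}}(Q\|P)+\log\mathbb E_Pe^X$.
- **Sampling without replacement.** The mean of a uniform $k$-subset of $N$ vectors is unbiased. Its covariance is $\frac{N-k}{k(N-1)}$ times their empirical covariance, normalized by $1/N$.
- **Negative association** (Joag-Dev and Proschan, 1983). Let $B$ be a uniform $b$-subset. If the functions $\varphi_i\ge0$ are all nondecreasing, or all nonincreasing, then $\mathbb E\prod_i\varphi_i(\mathbf 1_{i\in B})\le\prod_i\mathbb E\varphi_i(\mathbf 1_{i\in B})$.

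*Proof of Lemma 2.1.* Under $\mu^n\otimes P_S^i$, the example $Z_i$ is independent of $W_T$. Hence $f_i=L_\mu(W_T)-\ell(W_T,Z_i)$ is centered under this law. In the bounded case $f_i\in[-M,M]$, so changing the law to $\mu^n\otimes Q_S$ moves its mean by at most $2M\,\mathbb E\,\mathrm{TV}(Q_S,P_S^i)$. In the subgaussian case, apply DV to $\pm\lambda f_i$ and optimize over $\lambda>0$. Finally, average over $i$. ∎

Fix $w$ and let $g_j=g(w,Z_j)$. For nonempty $K\subseteq[n]$, let $G_K$ be the mean of $(g_j)_{j\in K}$, and define
$$C_K=\frac{\sum_{j\in K}(g_j-G_K)(g_j-G_K)^\top}{\kappa n(n-1)},\qquad V_K=C_K+\sigma^2\mathrm I_d,\qquad \Pi_K=V_K^{+/2}C_KV_K^{+/2}.$$
The eigenvalues of $\Pi_K$ lie in $[0,1]$. Let $r_K=\operatorname{tr}\Pi_K$. Taking $K=[n]$ and $w=W_{t-1}$ recovers $G_t$, $C_t$, $V_t$ and $r_t$.

**Lemma A.1.** *Let $k=|K|\ge2$. For $i\in K$, put*
$$v_i=\sqrt{\tfrac{k}{(k-1)\kappa n(n-1)}}\,(g_i-G_K),\qquad u_i=V_K^{+/2}v_i.$$
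*Then $v_i\in\operatorname{range}V_K$, and*
$$V_{K\setminus i}=V_K-v_iv_i^\top,\qquad\|u_i\|\le1,\qquad\sum_{i\in K}u_iu_i^\top=\tfrac k{k-1}\Pi_K,\qquad r_{K\setminus i}\le r_K.$$

*Proof.* By definition, $\sum_iv_iv_i^\top=\frac k{k-1}C_K$. This gives the range claim and the formula for $\sum_iu_iu_i^\top$. Expanding $C_{K\setminus i}$ with $G_{K\setminus i}=G_K-(g_i-G_K)/(k-1)$ gives the first identity. Then $V_{K\setminus i}\succeq0$ forces $\|u_i\|\le1$. Finally, $C_{K\setminus i}\preceq C_K$, and $r_K$ is nondecreasing in each eigenvalue of $C_K$. ∎

The next lemma is a classical inequality of Burkholder–Gundy type.

**Lemma A.2.** *Let $X_t$ be a martingale with $X_0=0$. Let $0=\nu_0\le\nu_1\le\cdots$ be bounded and predictable, with $\mathbb E_{t-1}(X_t-X_{t-1})^2\le\nu_t-\nu_{t-1}$. Then $\mathbb E(X_T)_+\le\mathbb E\sqrt{\nu_T/2}$.*

*Proof.* Add $\epsilon>0$ to every $\nu_t$. Predictability gives
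$$\mathbb E\frac{X_t^2}{\sqrt{\nu_t}}\le\mathbb E\frac{X_{t-1}^2+\nu_t-\nu_{t-1}}{\sqrt{\nu_t}}\le\mathbb E\frac{X_{t-1}^2}{\sqrt{\nu_{t-1}}}+2\,\mathbb E\big(\sqrt{\nu_t}-\sqrt{\nu_{t-1}}\big).$$
Sum over $t$ and apply Cauchy–Schwarz to get $\mathbb E|X_T|\le\sqrt2\,\mathbb E\sqrt{\nu_T}$. Let $\epsilon\to0$ and use $\mathbb E(X_T)_+=\frac12\mathbb E|X_T|$. ∎

## B Omitted Proofs in Section 3

### B.1 Proof of Lemma 3.1

Apply Lemma A.1 with $K=[n]$. Then $\|u_i\|^2=h_{t,i}$, which gives the first two claims. Also, $G_{[n]\setminus i}=G_t-\sqrt\kappa\,v_i$.

Let the LOO transition draw $Y_t\sim\mathcal N(G_{[n]\setminus i},V_{[n]\setminus i})$. Both transitions are supported on $G_t+\operatorname{range}V_t$. On this space, use the coordinates $V_t^{+/2}(G_t-Y_t)$. The true law becomes $\mathcal N(0,\mathrm I)$ on $\operatorname{range}V_t$, and the LOO law becomes $\mathcal N(\sqrt\kappa\,u_i,\mathrm I-u_iu_i^\top)$. If $u_i=0$, they coincide. Otherwise, split off the direction of $u_i$. ∎

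### B.2 Proof of Theorem 3.1

Fix $S$ and $i$, and let $P_S^i$ use the LOO transition at every step. Write $h=h_{t,i}$ and $a_t=h^2+\kappa h$. If $h<1$, the log-likelihood ratio of the true step to the LOO step is
$$\xi_t=\frac12\log(1-h)+\frac{hy^2-2\sqrt{\kappa h}\,y+\kappa h}{2(1-h)},$$
where $y$ is conditionally standard normal under $Q_S$. Using $\log(1-h)\le-h$, we get
$$\mathbb E_{t-1}\xi_t\le\frac{a_t}{2(1-h)},\qquad\operatorname{Var}_{t-1}\xi_t=\frac{2h^2+4\kappa h}{4(1-h)^2}\le\frac{a_t}{(1-h)^2}.\tag{5}$$
The subgaussian claim follows from the first inequality, the chain rule for KL divergence, and Lemma 2.1.

For the bounded case, let $A_t=\sum_{s\le t}a_s$ and $\chi_t=\mathbf 1\{A_t\le1/4\}$. Both are predictable. When $\chi_t=1$ we have $h\le1/2$, so the mean and variance in Eq. (5) are at most $a_t$ and $4a_t$.

Let $X_T=\sum_t\chi_t(\xi_t-\mathbb E_{t-1}\xi_t)$, where terms with $\chi_t=0$ are zero, and let $\rho=\min\{\sqrt{A_T},1/2\}$. Apply Lemma A.2 with $\nu_t=4\sum_{s\le t}\chi_sa_s\le4\rho^2$. It gives $\mathbb E(X_T)_+\le\sqrt2\,\mathbb E\rho$.

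On $\{\chi_T=1\}$, we have $dP_S^i/dQ_S=\exp(-\sum_t\xi_t)$ and $\sum_t\xi_t\le X_T+A_T$. Since $(1-e^{-x})_+\le x_+$,
$$\mathrm{TV}(Q_S,P_S^i)\le\mathbb E\big[1-\chi_T+\chi_TA_T\big]+\mathbb E(X_T)_+\le(2+\sqrt2)\,\mathbb E\rho.$$
All these expectations are under $Q_S$. Lemma 2.1 and $2(2+\sqrt2)<7$ complete the proof. ∎

### B.3 Proof of Lemma 3.2

Let $\mathcal K$ be the expectation on the right side, and assume it is finite. Since $\mathbb E[bC]=\Sigma^\mu/(1+\kappa)$, Jensen's inequality gives
$$\mathcal K\ge d\log(1+\kappa)\ge\max\{d/n,\ \kappa d\log2\}.$$
In particular, $\kappa\sum_ih_i\le2\kappa d\le3\mathcal K$.

Extend the sample to $2n$ i.i.d. gradients and put $x_j=(1,g_j)\in\mathbb R^{d+1}$. For $n\le k\le2n$, define
$$\Gamma_k=\sum_{j\le k}x_jx_j^\top,\quad l_{k,j}=x_j^\top\Gamma_k^{-1}x_j,\quad\Lambda_k=\mathbb E\sum_{j\le k}l_{k,j}^2,\quad\phi_k=\mathbb E\log\det(\Gamma_k/k).$$
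By Schur complements, $\det(\Gamma_k/k)$ is the determinant of the empirical covariance, and $l_{n,j}=\frac1n+\frac{n-1}nh_j\ge h_j$. It therefore suffices to show $\Lambda_n\le384\mathcal K$.

*Step 1: some $\Lambda_k$ is small.* Jensen's inequality gives $\phi_k\le\log\det\Sigma^\mu$. Hence
$$\mathcal K=\log\det\Sigma^\mu-\phi_n+d\log\tfrac{n-1}{n-b}\ge\phi_{2n}-\phi_n.$$
All $\phi_k$ are finite, because $\phi_n$ is finite and $\Gamma_k\succeq\Gamma_n$. We also have $\det\Gamma_{k-1}=(1-l_{k,k})\det\Gamma_k$ and $\sum_jl_{k,j}=d+1$. Exchangeability and $-\log(1-x)\ge x+x^2/2$ give
$$\phi_k-\phi_{k-1}\ge\frac{d+1}k+\frac{\Lambda_k}{2k}-\frac{d+1}{k-1}.$$
Summing over $n<k\le2n$ yields $\mathcal K\ge\frac14\min_k\Lambda_k-\frac{d+1}{2n}$. As $\frac{d+1}{2n}\le\mathcal K$, some such $k$ has $\Lambda_k\le8\mathcal K$.

*Step 2: $\Lambda_n\le48\Lambda_k$.* Condition on $x_1,\dots,x_k$ and put $y_j=\Gamma_k^{-1/2}x_j$. For a uniform $n$-subset $J\subset[k]$, let $B=\sum_{j\in J}y_jy_j^\top$. The sampling formula gives
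$$\mathbb E_J\big\|B-\tfrac nk\mathrm I\big\|_F^2\le\frac{n(k-n)}{k(k-1)}\sum_jl_{k,j}^2\le\frac12\sum_jl_{k,j}^2.$$
Since $n/k\ge1/2$, the number $\nu$ of eigenvalues of $B$ below $1/4$ satisfies $\mathbb E_J\nu\le8\sum_jl_{k,j}^2$.

For $j\in J$, the leverage of $x_j$ within $J$ is $y_j^\top B^{-1}y_j\le4l_{k,j}+e_j$, where $e_j$ is the contribution of those eigenvalues. We have $0\le e_j\le1$ and $\sum_{j\in J}e_j=\nu$. The squared leverages within $J$ therefore sum to at most $32\sum_jl_{k,j}^2+2\nu$. Taking expectations gives $\Lambda_n\le48\Lambda_k$. ∎

### B.4 Proof of Theorem 3.2

Take $M=1$ and fix a sign. Let $f_i=\pm(L_\mu(W_T)-\ell(W_T,Z_i))\in[-1,1]$ and $\bar f=\frac1n\sum_if_i$. Write $Q$ for the true joint law of $(S,W_{0:T})$.

*Step 1: examples that enter only through the covariance.* Fix $J\subset[n]$ with $|J|=m$. For $I\subseteq J$, let $P^{J,I}$ be the joint law in which $S\sim\mu^n$ and
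$$Y_t\sim\mathcal N(G_{J^c},V_{J^c\cup I}),$$
with both parameters evaluated at $W_{t-1}$. Define
$$D_I=\sum_tr_{J^c\cup I}(W_{t-1}),\qquad X_I=\sum_{i\in I}f_i-8D_I,\qquad\psi_I(\lambda)=\log\mathbb E_{P^{J,I}}e^{\lambda X_I}.$$
Each $X_I$ is bounded, and $D_J=D$. We will prove that
$$\psi_I(\lambda)\le9m\lambda^2\qquad\text{for all }\lambda\ge0.\tag{6}$$

Put $K=J^c\cup I$ and $N_t=V_K^{+/2}(Y_t-G_{J^c})$. For $i\in I$, take $u_i$ from Lemma A.1 at $W_{t-1}$, let $h=\|u_i\|^2$, and set
$$s_{t,i}=\exp\Big(-\frac{\langle u_i,N_t\rangle^2}{2(1-h)}\Big)\ \text{ if }h<1,\qquad s_{t,i}=0\ \text{ if }h=1.$$
For $h<1$, the transition of $P^{J,I\setminus i}$ has density $(1-h)^{-1/2}s_{t,i}$ with respect to that of $P^{J,I}$. Thus $s_i=\prod_ts_{t,i}$ satisfies the inequality of measures
$$s_i\,dP^{J,I}\le dP^{J,I\setminus i}.\tag{7}$$

For $x\ge0$ and $0\le h<1$, we have $\min\{1,x/(1-h)\}\le x+h$. Hence $1-s_{t,i}\le h+\frac12\langle u_i,N_t\rangle^2$, and this also holds at $h=1$. By Lemma A.1 and $k/(k-1)\le2$,
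$$\Delta:=\sum_{i\in I}(1-s_i)\le2D_I+\sum_tN_t^\top\Pi_KN_t.$$
If $\theta_j\in[0,1]$ are the eigenvalues of $\Pi_K$ at step $t$, then
$$\mathbb E_{t-1}e^{N_t^\top\Pi_KN_t/4}=\prod_j(1-\theta_j/2)^{-1/2}\le e^{r_K/2}.$$
Iterating over $t$ gives
$$\mathbb E_{P^{J,I}}\,e^{(2\Delta-8D_I)/8}\le1.\tag{8}$$

*Step 2: a Herbst-type differential inequality.* Let $\mathbb E_\lambda$ denote expectation under $e^{\lambda X_I-\psi_I}dP^{J,I}$. Since $0\le1+f_i\le2$,
$$\psi_I'=\mathbb E_\lambda X_I\le\sum_{i\in I}\big(\mathbb E_\lambda[s_i(1+f_i)]-1\big)+\mathbb E_\lambda[2\Delta-8D_I].$$
Lemma A.1 gives $D_{I\setminus i}\le D_I$, so $X_I\le X_{I\setminus i}+1$. Under $P^{J,I\setminus i}$, the example $Z_i$ is independent of $(W_T,X_{I\setminus i})$. By Eq. (7),
$$\mathbb E_{P^{J,I}}\big[s_i(1+f_i)e^{\lambda X_I}\big]\le e^\lambda\,\mathbb E_{P^{J,I\setminus i}}\big[(1+f_i)e^{\lambda X_{I\setminus i}}\big]=e^{\lambda+\psi_{I\setminus i}}.$$
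The tilted law has KL divergence $\lambda\psi_I'-\psi_I$ from $P^{J,I}$. Therefore DV and Eq. (8) give
$$\psi_I'\le\sum_{i\in I}\big(e^{\lambda+\psi_{I\setminus i}-\psi_I}-1\big)+8(\lambda\psi_I'-\psi_I).$$

Let $\Psi=\max\{0,\max_{I\subseteq J}\psi_I\}$, so that $\Psi(0)=0$. If $0\le\lambda\le1/9$ and $\psi_I(\lambda)=\Psi(\lambda)$, the last display yields
$$(1-8\lambda)\psi_I'\le m(e^\lambda-1)\le2m\lambda.$$
The function $\Psi$ is a finite maximum of smooth functions, so its right derivative is that of a maximizer. This derivative is thus at most $18m\lambda$, and integration proves Eq. (6) for $\lambda\le1/9$. For larger $\lambda$, Eq. (6) follows from $X_I\le m$.

*Step 3: restoring the drift.* The transitions of $Q$ and $P^{J,J}$ have the same covariance $V_t$, and their means differ by a vector in its range. With $z_{t,J}=V_t^{+/2}(G_{J^c}-G_t)$,
$$\log\frac{dQ}{dP^{J,J}}=\sum_t\Big(\tfrac12\|z_{t,J}\|^2-\big\langle V_t^{+/2}(Y_t-G_t),z_{t,J}\big\rangle\Big).$$
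Fix the sample and the trajectory, and average over uniform $J$. The sampling formula gives $\mathbb E_Jz_{t,J}=0$ and $\mathbb E_J\|z_{t,J}\|^2=\frac m{n-m}\kappa r_t\le\kappa r_t$. Thus, pointwise,
$$\mathbb E_J\log\frac{dQ}{dP^{J,J}}\le\frac{\kappa D}2.$$

Let $\widetilde Q=Q(\cdot\mid E)$ for an event $E$ of positive probability. Eq. (6) and DV, optimized over $\lambda$, give $\mathbb E_{\widetilde Q}X_J\le6\sqrt{m\,\mathrm{D_{KL}}(\widetilde Q\|P^{J,J})}$. Average over $J$, use Jensen's inequality, and divide by $m$:
$$\mathbb E_{\widetilde Q}\Big[\bar f-\frac{8D}m\Big]\le6\sqrt{\frac{\log(1/Q(E))+\kappa\,\mathbb E_{\widetilde Q}D/2}{m}}.\tag{9}$$

For each integer $k\ge1$, let $E_k$ be the event that $k-1\le\kappa D/2<k$ and
$$\bar f-\frac{8D}m>6\sqrt{\frac{\log(2/\delta)+2k}{m}}.$$
Eq. (9) forces $Q(E_k)\le\frac\delta2e^{-k}$. Summed over $k$ and both signs, these probabilities are at most $\delta$. Outside these events the theorem holds, because $2k\le\kappa D+2$ and $2e^2<15$. ∎

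### B.5 Proof of Theorem 3.3

We first show that Eq. (2) can simulate a simple experiment and store its outcome in $W_T$. We then apply this to two familiar memorization problems.

Let $k=Td$, and let $\mu$ have finite support in $\mathbb R^k$. Split each $z$ into blocks $z^{(1)},\dots,z^{(T)}\in\mathbb R^d$. Given $S$, draw independent Gaussian vectors $U^{(t)}$ whose mean and covariance are the empirical mean and the mini-batch GNC of $Z_1^{(t)},\dots,Z_n^{(t)}$. Let $U\in\mathbb R^k$ be their concatenation. For $F:\{-1,0,1\}^k\times\operatorname{supp}\mu\to[0,1]$, let $\mathcal E(F)$ be the generalization error of the output $\operatorname{sgn}U$ under the loss $F$.

*Step 1: a smooth loss attains $\mathcal E(F)$ to any accuracy.* Fix $L>1$. For $s\in\{-1,0,1\}^d$, let $\mathcal R_s$ be the set of vectors with sign pattern $s$ whose nonzero coordinates have modulus in $[1/L,L]$. These sets are compact and disjoint. The event $\Omega_L$ that every $U^{(t)}$ lies in their union has probability tending to one as $L\to\infty$.

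Consider words $\tau$ of length at most $T$ over the alphabet $\{-1,0,1\}^d$. Choose distinct nonzero points $c_\tau\in\mathbb R^d$ for $|\tau|<T$. For $a>0$, define cells and their anchors by
$$\mathcal C_\emptyset=\{0\},\quad o_\emptyset=0,\qquad\mathcal C_{\tau s}=c_\tau+a\mathcal R_s,\quad o_{\tau s}=c_\tau.$$
For $|\tau|=T$, put $\ell_\tau(w,z)=F(\tau,z)$. For $|\tau|=t-1<T$, put
$$\ell_\tau(w,z)=\frac12+\frac{\|w-c_\tau-az^{(t)}\|^2-\|o_\tau-c_\tau-az^{(t)}\|^2}{2\eta}.$$
For small $a$, the finitely many cells are disjoint, and each lies close to its anchor. They then have disjoint open neighbourhoods on which $\ell_\tau\in[0,1]$. Take smooth cutoffs $\chi_\tau\in[0,1]$ supported in these neighbourhoods and equal to one near $\mathcal C_\tau$. The loss
$$\ell=\tfrac12+\sum_\tau\chi_\tau\big(\ell_\tau-\tfrac12\big)$$
is smooth and takes values in $[0,1]$.

If $W_{t-1}\in\mathcal C_\tau$ with $|\tau|=t-1$, then $g_{t,i}=(W_{t-1}-c_\tau-aZ_i^{(t)})/\eta$. So Eq. (2) can be realized as $W_t=c_\tau+aU^{(t)}$. By induction, on $\Omega_L$ we have $\ell(W_T,\cdot)=F(\operatorname{sgn}U,\cdot)$. Hence $|\mathcal E_\mu(\mathcal A)-\mathcal E(F)|\le2\Pr(\Omega_L^c)$. It suffices to find $\mu$ and $F$ with $\mathcal E(F)>\varepsilon/200$.

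*Step 2: the case $k>b$.* Let $k'=\min\{k,n\}$. Give mass $1/n$ to each basis vector $\mathbf e_j$ with $j\le k'$, and the remaining mass to $0$. Set $F(s,\mathbf e_j)=\mathbf 1\{s_j=0\}$ and $F(s,0)=0$. Almost surely, $U_j=0$ exactly when $\mathbf e_j$ is absent from $S$. The empirical risk therefore vanishes, and
$$\mathcal E(F)=\frac{k'}n\Big(1-\frac1n\Big)^n\ge\frac{k'}{4n}\ge\frac\varepsilon8.$$

*Step 3: the case $k\le b$.* Let $\mu$ be uniform on $\{\pm\mathbf e_j:j\le k\}$, and let $F(s,z)=\frac12(1-\langle s,z\rangle)$. The population risk is always $1/2$.

Let $n_j$ count the examples equal to $\pm\mathbf e_j$, and let $X_j$ be the sum of their signs. Given $S$, the coordinate $U_j$ has mean $X_j/n$ and variance at most $n_j/(nb)$. With $N\sim\mathcal N(0,1)$, and terms with $n_j=0$ read as zero,
$$\mathcal E(F)=\frac1{2n}\sum_j\mathbb E[X_j\operatorname{sgn}U_j]\ge\frac1{2n}\sum_j\mathbb E\Big[|X_j|\Pr\Big(|N|\le|X_j|\sqrt{\tfrac{b}{n\,n_j}}\ \Big|\ S\Big)\Big].$$
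We use three estimates.

- Given $n_j$, the Paley–Zygmund inequality shows that $X_j^2\ge n_j/2$ with probability at least $1/12$.
- For $x=\sqrt{b/(2n)}\le1/2$, we have $\Pr(|N|\le x)\ge0.7x$.
- Since $\mathbb En_j=n/k\ge2$, we have $\mathbb En_j^2\le\frac32(n/k)^2$. Hölder's inequality then gives $\mathbb E\sqrt{n_j}\ge(\mathbb En_j)^{3/2}(\mathbb En_j^2)^{-1/2}\ge\sqrt{2n/(3k)}$.

Together they yield
$$\mathcal E(F)\ge\frac{0.35}{24}\sqrt{\frac23}\,\frac{\sqrt{bk}}n>\frac{\sqrt{bk}}{100n}\ge\frac\varepsilon{200}.$$

*Step 4: positive definiteness.* Let $d<n$. Append to each example an independent $\zeta$ uniform on $[-1,1]^d$, and use the loss
$$(1-\theta)\ell(w,z)+\frac\theta{2d}\sum_j(1+\zeta_j\tanh w_j),\qquad0<\theta<1.$$
At each fixed $w$ the gradient has a density. So the population GNC is positive definite, and the empirical GNC is so almost surely.

By Fubini's theorem, for almost every $S$, the empirical GNC is positive definite at $w=0$ and at Lebesgue-almost every $w$. Inductively, each $W_t$ with $t\ge1$ has a density given $S$, and every $C_t$ is almost surely positive definite.

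For a fixed sample and fixed standard Gaussian draws, $W_T$ is continuous in $\theta\in[0,1)$. By bounded convergence, the strict lower bound persists for small $\theta$.

*Step 5: the tail bound.* Take $\delta\le1/e$. If $\varepsilon\ge\min\{1,\sqrt{\log(1/\delta)/n}\}$, use the instance above. Integrating Theorem 3.2 bounds the second moment of its generalization gap by $\mathcal O(\varepsilon^2+1/n)=\mathcal O(\varepsilon^2)$. By Paley–Zygmund, the absolute gap exceeds $\varepsilon/400$ with probability at least an absolute constant.

Otherwise, let $\ell(w,Z)=Z$ be a fair bit. The standard lower bound on binomial tails gives a gap of order $\min\{1,\sqrt{\log(1/\delta)/n}\}$ with probability at least $\delta$, for all $\delta$ below an absolute constant. ∎

## C Omitted Proofs in Section 4

### C.1 Proof of Theorem 4.1

Let $p=b/n\le1/2$ and $\pi_{t,i}=\Pr(i\in B_t\mid S,W_{0:t})$. Write $\mathbb E_{t-1}$ for expectation given $(S,W_{0:t-1})$, so that $\mathbb E_{t-1}\pi_{t,i}=p$. Let $k_{t,i}$ be the KL divergence of $\mathrm{Bernoulli}(\pi_{t,i})$ from $\mathrm{Bernoulli}(p)$, and let $K_i=\sum_t\mathbb Ek_{t,i}$.

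*Step 1: $\sum_iK_i\le2\mathsf H$.* This is an entropy subadditivity inequality of the kind in Carlen et al. (2006); we give a direct proof. Let $\Theta_t$ be the KL divergence of the law of $B_t$ given $(S,W_{0:t})$ from the uniform law. Since $\widetilde G_t$ is a function of the batch,
$$\mathbb E\Theta_t=I(B_t;\widetilde G_t\mid S,W_{0:t-1})=H(\widetilde G_t\mid S,W_{t-1}).$$
Let $\varphi_i$ be the likelihood ratio of $\mathrm{Bernoulli}(\pi_{t,i})$ to $\mathrm{Bernoulli}(p)$. It has mean one under the latter, and it is nondecreasing when $\pi_{t,i}\ge p$.

Apply DV to $\sum_{i:\pi_{t,i}\ge p}\log\varphi_i(\mathbf 1_{i\in B_t})$ and use negative association. This gives $\sum_{i:\pi_{t,i}\ge p}k_{t,i}\le\Theta_t$. The remaining $\varphi_i$ are nonincreasing, so the same bound holds for the remaining indices. Add the two bounds, take expectations and sum over $t$.

*Step 2: the LOO prior.* Fix $i$ and drop it from the subscripts of $\pi$ and $k$. Let $P_S^i$ run the same algorithm with batches uniform in $[n]\setminus\{i\}$. By Bayes' rule,
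$$\frac{dP^i_S}{dQ_S}=\prod_t(1-x_t),\qquad x_t=\frac{\pi_t-p}{1-p}\le1.$$
For any real numbers $x_t\le1$,
$$\Big(1-\prod_t(1-x_t)\Big)_+\le\Big(\sum_tx_t\Big)_++2\sum_tx_t^2.\tag{10}$$
Indeed, the right side is at least one if some $x_t\ge1/\sqrt2$. Otherwise, $-\log(1-x_t)\le x_t+2x_t^2$ for all $t$.

Pinsker's inequality gives $2x_t^2\le k_t/(1-p)^2\le2k_t/(1-p)$, which handles the last term of Eq. (10).

For the first term, Taylor's theorem gives $k_t\ge(\pi_t-p)^2/(2\max\{\pi_t,p\})$. It follows that
$$-\sqrt{2pk_t}\le\pi_t-p\le\sqrt{2pk_t}+2k_t.$$
Write $\pi_t-p=\alpha_t+\beta_t$ with $\alpha_t=\min\{\pi_t-p,\sqrt{2pk_t}\}$. Then $\alpha_t^2\le2pk_t$, $0\le\beta_t\le2k_t$ and $\mathbb E_{t-1}\alpha_t\le0$. Hence
$$\mathbb E\Big(\sum_t(\pi_t-p)\Big)_+\le\frac12\,\mathbb E\Big|\sum_t(\alpha_t-\mathbb E_{t-1}\alpha_t)\Big|+2K_i\le\sqrt{pK_i/2}+2K_i.$$

The left side of Eq. (10) has $Q_S$-expectation $\mathrm{TV}(Q_S,P_S^i)$. Therefore
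$$\mathbb E\,\mathrm{TV}(Q_S,P^i_S)\le\frac{4K_i+\sqrt{pK_i/2}}{1-p}.$$
By Step 1 and Jensen's inequality, the average over $i$ is at most $(8\mathsf H+\sqrt{b\mathsf H})/(n-b)$. Lemma 2.1 completes the proof. ∎
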